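# Worst-case redundancy of $q$-ary code-based vector quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code-based quantizer computes $q$ candidate approximation values for each source sample and uses a linear code over $GF(q)$, $q$ prime, to choose among them. We ask how close such a quantizer can come to the rate-distortion function when the source and the rate are arbitrary. The per-sample metrics and approximation values may be designed for the source, the code may be a coset of any length, and the output is entropy coded.

We prove that the largest rate loss, over all memoryless sources of finite variance and all levels of mean square error, is $\exp(-\kappa q+O(\ln q))$ as $q\to\infty$. The constant $\kappa\approx1.192$ is given by an explicit equation. We also show that the high-resolution loss of the best lattices over $q$-ary codes, measured by the normalized second moment, is $\exp(-\pi q/\sqrt2+O(\ln q))$. Thus, as the permitted loss tends to zero, the worst source needs an alphabet about 1.86 times as large as the normalized second moment suggests.

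**Index terms**—Entropy-coded quantization, Gauss quadrature, lattice, linear codes, normalized second moment, rate-distortion function, redundancy, vector quantization

## I. Introduction

Let a memoryless source produce copies of a real random variable $X$ of finite variance. The least rate at which it can be described with mean square error $D$ is
$$
H(D)=\inf\{I(X;Y):\ {\rm E}(X-Y)^2\le D\}.
$$
The amount by which the rate of a quantizer exceeds $H(D)$ is its *redundancy*. Rates are in nats unless stated otherwise.

Kudryashov and Yurkov [1] studied quantizers built from a linear code over $GF(q)$. Each sample is scalar quantized $q$ times, once for each code symbol, and the codeword with the best additive metric is then selected. With the Euclidean metric this is lattice quantization. At high resolution its redundancy is $\frac12\ln(2\pi eG)$, where $G$ is the normalized second moment (NSM) of the lattice. This loss can be made to vanish as $q\to\infty$ [1]–[3]. For low rates and peaked distributions, the authors of [1] changed the metric by extending the zero zone and moved the approximation values off the lattice. Their simulations came close to $H(D)$ for three generalized Gaussian sources. They also observed that the NSM is an unreliable guide to the choice of $q$ for such sources.

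The classical guarantees that hold for every source and rate are constants. Ziv's bound for dithered scalar quantization is 0.754 bit [4], and its lattice version tends to half a bit [5]. Nested lattice codes reach $H(D)$ for general sources when the field size is unbounded [6]. Entropy-constrained trellis-coded quantization performs well at all rates in experiments with particular sources [7], [8]. Alphabet-constrained rate-distortion theory [9] limits the *total* number of approximation values, so it cannot give a bound uniform in the rate.

In the scheme of [1] the total number of approximation values is unlimited. Only the number competing for one sample is limited, and it equals $q$. This suggests a question: if the metric and the approximation values are chosen as well as possible, does $q$ alone control the redundancy for every source and every rate, and does the NSM predict how large $q$ must be?

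We answer the first part positively and the second negatively. The worst-case redundancy is $e^{-\kappa q}$ up to a power of $q$, with $\kappa\approx1.192$. The corresponding exponent for the NSM is $\pi/\sqrt2\approx2.221$. To our knowledge neither exponent was known. Both results are asymptotic in $q$ and place no limit on the code length.

The closest mathematical work concerns approximation by finite Gaussian mixtures. Wu and Verdú [10] used Gauss quadrature to obtain exponentially small gaps to Gaussian channel capacity. Zhang [11] matched moments interval by interval. Ma, Wu, and Yang [12] determined the necessary number of components within constant factors. Polyanskiy and Wu [13] bounded the number of atoms of an optimal mixing distribution by complex analysis. We borrow from all of these. To obtain the exact exponent we add a weighted quadrature, a procedure that limits the number of nodes in all windows at once, and a matching family of sources.

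Section II defines the quantizers, gives a single-letter formula for their performance, and states the results. Section III constructs approximation values for an arbitrary source. Section IV constructs sources for which these values are essentially the best possible. The random coding argument and the analytic lemmas are proved in the Appendix.

## II. Code-based quantizers and their redundancy

Let $q$ be prime. A *$q$-ary code-based quantizer* of length $n$ consists of a coset $\mathcal C$ of a linear code in $GF(q)^n$ and, for each position $t$,

- an index function $b_t(x,c)\in\mathbb Z$ and a metric $\mu_t(x,c)\in\mathbb R$, measurable in $x\in\mathbb R$, for $c\in GF(q)$;
- real approximation values $\beta^t_{cb}$, for $c\in GF(q)$ and $b\in\mathbb Z$.

Given $(x_1,\dots,x_n)$, the encoder finds $\boldsymbol c\in\mathcal C$ minimizing $\sum_t\mu_t(x_t,c_t)$ and puts $b_t=b_t(x_t,c_t)$. The decoder outputs $y_t=\beta^t_{c_tb_t}$. The rate is the entropy of $(\boldsymbol c,\boldsymbol b)$ divided by $n$. Both algorithms of [1] have this form. Dependence on $t$ is included to allow time sharing.

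Let $R_q(D)$ be the infimum of the rates of such quantizers with mean square error at most $D$ per sample. Our subject is
$$
\Gamma(q)=\sup_{X:\ {\rm E}X^2<\infty}\ \sup_{D>0}\ \bigl(R_q(D)-H(D)\bigr).
$$

Concatenating quantizers shows that $R_q$ is convex. Like $H$, it is finite and nonincreasing on $(0,\infty)$. The largest gap between two such functions equals the largest gap between their parallel supporting lines. By scaling $X$ we may fix the slope of these lines at $-1/2$. Hence
$$
\Gamma(q)=\sup_X\,(J_q-J),\tag{1}
$$
where
$$
J_q=\inf_{D>0}\Bigl(R_q(D)+\frac D2\Bigr)+\frac12\ln2\pi
$$
and $J$ is defined in the same way from $H$.

Let $\phi$ be the standard Gaussian density. The standard variational formula for the rate-distortion function [14] reads
$$
J=\inf_\nu {\rm E}\bigl[-\ln(\nu*\phi)(X)\bigr],\tag{2}
$$
where $\nu$ runs over probability measures on $\mathbb R$.

There is a similar formula for $J_q$. Call a family $(\beta_{cb},w_{cb})$ with $w_{cb}\ge0$ and $\sum_{c,b}w_{cb}\le1$ a *table*, and associate with it the function
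$$
g(x)=\sum_{c\in GF(q)}\max_b\,w_{cb}\,\phi(x-\beta_{cb}).\tag{3}
$$
We use the following random coding statement.

**Lemma 1.** *Suppose $\mu(x,c)\ge0$, ${\rm E}\mu(X,c)<\infty$, $w(c)>0$, and $\sum_cw(c)\le1$. For every $\gamma>0$ there are a length $n$ and a coset $\mathcal C$ of a linear code such that*
$$
\frac1n{\rm E}\min_{\boldsymbol c\in\mathcal C}\sum_t\mu(X_t,c_t)+\frac1n\ln\sum_{\boldsymbol c\in\mathcal C}\prod_tw(c_t)
\le{\rm E}\Bigl[-\ln\sum_ce^{-\mu(X,c)}\Bigr]+\gamma.\tag{4}
$$

**Theorem 1.** *For every source of finite variance, $J_q=\inf{\rm E}[-\ln g(X)]$, where the infimum is over all tables.*

*Proof.* Fix a table. At an arbitrarily small cost we may assume that $w(c)=\sum_bw_{cb}>0$ for every $c$. Use the entropy-constrained metric (cf. [7], [15])
$$
\mu(x,c)=-\ln\max_bw_{cb}\,\phi(x-\beta_{cb}),
$$
and let $b(x,c)$ attain the maximum. Bound the entropy of $(\boldsymbol c,\boldsymbol b)$ by its cross-entropy with the distribution on $\mathcal C\times\mathbb Z^n$ proportional to $\prod_tw_{c_tb_t}$. Then $R+D/2+\frac12\ln2\pi$ is at most the left side of (4). Therefore $J_q\le{\rm E}[-\ln g(X)]$.

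Conversely, for any quantizer, independence of the samples gives $nR\ge\sum_tI(X_t;c_t,b_t)$. Fix $t$ and use the law of $(c_t,b_t)$ as the weights of a table. Given $X_t=x$, the symbol $c_t$ determines $b_t$. The log-sum inequality therefore gives
$$
I(X_t;c_t,b_t)-{\rm E}\ln\phi(X_t-Y_t)
={\rm E}\sum_cP(c|X_t)\ln\frac{P(c|X_t)}{w_{cb}\,\phi(X_t-\beta^t_{cb})}\ge{\rm E}[-\ln g(X)],
$$
where $b=b_t(X_t,c)$ in the sum. Averaging over $t$ completes the proof. ∎

To state the main result, put
$$
S(T)=\sum_{l=1,3,5,\dots}\frac1{\sinh^2lT}.
$$
The function $2S^2+S+TS'$ is about $0.0036$ at $T=0.96$ and about $-0.040$ at $T=0.97$. Fix a root $T$ between these points, write $S=S(T)$, and define $\kappa$ by
$$
2S^2+S+TS'(T)=0,\qquad\kappa=\frac{4TS}{2S+1}.\tag{5}
$$
Numerically, $T\approx0.961$, $S\approx0.816$, and $\kappa\approx1.192$. Below, $K$ denotes positive absolute constants whose values may change from place to place.

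**Theorem 2.** *For all sufficiently large primes $q$,*
$$
q^{-K}e^{-\kappa q}\le\Gamma(q)\le Kq^{5/2}e^{-\kappa q}.
$$

The converse part of Theorem 1 uses neither linearity nor the search rule. The lower bound therefore also holds for nonlinear codes and arbitrary rules for selecting the codeword. It does require that $b_t$ depend only on $(x_t,c_t)$ and that $y_t$ depend only on $(c_t,b_t)$.

For comparison, let $G^*(q)$ be the infimum of the NSM of the lattices $\Lambda(\mathcal C)=\mathcal C+q\mathbb Z^n$ over all $q$-ary linear codes of all lengths. Corollary 1 of [1] gives $G^*(q)\to1/(2\pi e)$. The speed of convergence is as follows.

**Theorem 3.** *For all sufficiently large primes $q$,*
$$
K^{-1}q^{-1/2}e^{-\pi q/\sqrt2}\le\tfrac12\ln\bigl(2\pi eG^*(q)\bigr)\le Ke^{-\pi q/\sqrt2}.
$$

Theorem 3 is proved in the Appendix. Both losses are nonincreasing in $q$, by Theorem 1 and by formula (16) below. Since the ratio of consecutive primes tends to 1, we obtain a corollary.

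**Corollary 1.** *As $\varepsilon\to0$, the least prime $q$ for which each loss is at most $\varepsilon$ is asymptotic to the value in Table I.*

**Table I.** Exponents and required alphabet sizes

| Loss | Exponent | Alphabet size |
|---|---|---|
| $\frac12\ln(2\pi eG^*(q))$ | $\pi/\sqrt2$ | $(\sqrt2/\pi)\ln(1/\varepsilon)\approx0.450\ln(1/\varepsilon)$ |
| $\Gamma(q)$ | $\kappa$ | $\kappa^{-1}\ln(1/\varepsilon)\approx0.839\ln(1/\varepsilon)$ |

## III. Approximation values for an arbitrary source

In this section we prove the upper bound of Theorem 2. Put
$$
m=q-1,\qquad M=\sqrt{2\kappa m},
$$
and assume that $m$ is large. Approximation values farther than $M$ from a sample can be ignored at a cost of order $e^{-M^2/2}=e^{-\kappa m}$. We therefore look for a nearly optimal measure in (2) with at most $m$ atoms in every interval of length $2M$.

The infimum in (2) is attained. Indeed, a minimizing sequence has a vaguely convergent subsequence, Fatou's lemma applies, and the limit has mass one because otherwise normalization would improve it. Let $\nu^*$ be a minimizer, and put
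$$
f^*=\nu^**\phi,\qquad r(dx)=P_X(dx)/f^*(x),\qquad\|u\|=\int|u|\,dr.
$$
Perturbing $\nu^*$ towards a point mass at $y$ gives the usual optimality condition
$$
\int\phi(x-y)\,r(dx)\le1\quad\text{for all }y.\tag{6}
$$
In particular, $r$ gives mass at most $1/\phi(1/2)<3$ to each interval of length one.

The next lemma treats a single interval. Its proof is in the Appendix.

**Lemma 2.** *Let $\sigma$ be a finite positive measure on $I=[a-M,a+M]$ with more than $m$ support points. There is a positive measure $\sigma'$ with $m$ atoms, all interior to the convex hull of the support of $\sigma$, such that for all real $x$*
$$
|(\sigma-\sigma')*\phi(x)|\le Ke^{-\kappa m}\sigma(I)\,\phi\bigl((|x-a|-KM)_+\bigr).\tag{7}
$$
*If $\sigma$ consists of exactly $m+1$ atoms, the atoms of $\sigma'$ interlace them.*

We call the passage from $\sigma$ to $\sigma'$ a *reduction*. Put $\epsilon=K\sqrt m\,e^{-\kappa m}$. Integrating (7) against $r(dx)$, $dx$, and $e^{(x-a-M)/M}dx$ shows that each of
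$$
\|(\sigma-\sigma')*\phi\|,\qquad|\sigma(I)-\sigma'(I)|,\qquad\Bigl|\int e^{(y-a-M)/M}d(\sigma-\sigma')\Bigr|\tag{8}
$$
is at most $\epsilon\,\sigma(I)$.

Reducing $\nu^*$ on each cell of a partition is not enough. A window meeting two cells could contain $2m$ atoms, and this would halve the exponent. We use a second pass.

> **Thinning algorithm**
>
> 1. Partition the line into half-open cells of length $2M$. Keep finitely many cells of total $\nu^*$-mass at least $1-\epsilon$. Reduce the measure on each cell that has more than $m$ support points. Denote the resulting atoms by $\xi_1<\xi_2<\cdots$ and their masses by $\alpha_1,\alpha_2,\dots$.
> 2. Starting from the zero measure, insert these atoms from left to right. After inserting $\xi_i$, check whether there are $m+1$ atoms in $[\xi_i-2M,\xi_i]$. If so, reduce the $m+1$ rightmost atoms.
> 3. Normalize the result to a probability measure $\nu$.

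**Lemma 3.** *Every closed interval of length $2M$ contains at most $m$ atoms of $\nu$, and*
$$
\|\nu*\phi-f^*\|\le Km^{3/2}e^{-\kappa m}.
$$

*Proof.* We claim that after each round of Step 2 the current atoms $y_1<y_2<\cdots$ satisfy $y_{j+m}-y_j>2M$ whenever both are defined. An insertion can violate only the inequality involving the new atom. In that case a reduction is made. By interlacing, it deletes the last atom of the ordered list and moves each of the preceding $m$ atoms to the right. In every remaining pair $(y_j,y_{j+m})$, the first member is unchanged and the second has not decreased. This proves the claim.

Let $\pi_i$ be the mass reduced in round $i$, with $\pi_i=0$ if there is no reduction. The same mass may be reduced many times, so we must bound $\sum_i\pi_i$. The mass $\pi_i$ lies in $[\xi_i-2M,\xi_i]$. It is therefore at most $e^2$ times the integral of $e^{(y-\xi_i)/M}$ against the current measure. The third estimate in (8) controls the effect of earlier reductions on this integral and gives
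$$
\pi_i\le e^2\sum_{j\le i}e^{-(\xi_i-\xi_j)/M}(\alpha_j+\epsilon\pi_j).
$$
Each cell contains at most $m$ of the $\xi_i$, so $\sum_{i\ge j}e^{-(\xi_i-\xi_j)/M}\le Km$. Also $\sum_j\alpha_j\le2$. Hence
$$
\sum_i\pi_i\le Km\Bigl(2+\epsilon\sum_i\pi_i\Bigr).
$$
Since $m\epsilon\to0$, it follows that $\sum_i\pi_i\le Km$.

By (6) and (8), Steps 1 and 2 change the total mass by at most $Km\epsilon$, and they change the convolution with $\phi$ by at most $Km\epsilon$ in norm. By (6), normalization adds an error of the same order. ∎

We now form the table. Label the atoms of $\nu$ cyclically, from left to right, by the symbols $1,\dots,m$. The atoms within distance $M$ of any $x$ have distinct labels. Put
$$
g_1(x)=\int_{|y-x|\le M}\phi(x-y)\,\nu(dy).
$$
The bound on the $r$-mass of unit intervals gives $\|\nu*\phi-g_1\|\le Ke^{-M^2/2}$. Together with Lemma 3 this yields
$$
{\rm E}\Bigl|1-\frac{g_1(X)}{f^*(X)}\Bigr|=\|f^*-g_1\|\le\epsilon_1:=Km^{3/2}e^{-\kappa m}.\tag{9}
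$$

The symbol $0$ is reserved for samples at which $g_1$ is too small. Let $\langle x\rangle$ be the integer nearest to $x$, and put
$$
p_b=\Pr(\langle X\rangle=b),\qquad g_0(x)=p_{\langle x\rangle}\,\phi(x-\langle x\rangle).
$$
Since $f^*$ is a mixture of translates of $\phi$,
$$
{\rm E}\,\frac{f^*(X)}{g_0(X)}\le3\sum_b\max_{|x-b|\le1/2}f^*(x)\le K.\tag{10}
$$
Multiply the masses of $\nu$ by $1-\epsilon_1$, and add the entries $\beta_{0b}=b$, $w_{0b}=\epsilon_1p_b$. The function (3) of the resulting table satisfies $g\ge(1-\epsilon_1)g_1+\epsilon_1g_0$.

By (9), the set $B=\{g_1<f^*/2\}$ has probability at most $2\epsilon_1$. We have
$$
\ln\frac{f^*}{g}\le
\begin{cases}
2\epsilon_1+2\,|1-g_1/f^*|&\text{outside }B,\\[2pt]
2\ln(1/\epsilon_1)+\epsilon_1f^*/g_0&\text{on }B.
\end{cases}
$$
Taking expectations and using Theorem 1, (9), and (10), we obtain
$$
J_q-J\le K\epsilon_1\ln(1/\epsilon_1)\le Kq^{5/2}e^{-\kappa q}.
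$$
No constant depends on the source. By (1), this is the upper bound of Theorem 2.

## IV. Least favorable sources

For the lower bound we construct a source that requires $q+1$ approximation values near prescribed points, all of which matter for samples near the origin. The cost of using a value $y$ elsewhere will be $v(y)^2$, where $v$ vanishes at the prescribed points. The following lemma, proved in the Appendix, supplies $v$.

**Lemma 4.** *Let $q$ be large and $M=\sqrt{2\kappa(q+5)}$. There exist*

- *numbers $\delta\in[q^{-K},1]$ and $\eta\ge q^{-K}e^{-\kappa q/2}$,*
- *disjoint intervals $I_j=[y_j-\delta,y_j+\delta]\subset[-M,M]$, $j=0,\dots,q$,*
- *a smooth real function $v$ vanishing at every $y_j$,*

*such that $v$ and the functions $v_j(y)=v(y)/(y-y_j)$ have the following properties.*

1. *$v^2=\rho*\phi$ and $v_j=\rho_j*\phi$, where $\rho$ and $\rho_j$ are real and bounded in absolute value by $1/2$.*
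2. *$|v_j(y_j)|\ge\eta$, and $|v_j|\le q^K\eta$ on $I_j$.*

Let $\nu^*$ be uniform on $\{y_0,\dots,y_q\}$, and put $f^*=\nu^**\phi$ and $r=1-\rho\ge1/2$. Take the source with density
$$
p(x)=r(x)f^*(x).\tag{11}
$$
Its integral is $\int(1-v^2)\,d\nu^*=1$, and its variance is finite.

Consider any table. Put
$$
\nu=\sum_{c,b}w_{cb}\,\delta_{\beta_{cb}},\qquad f=\nu*\phi,\qquad L=\int p\ln\frac{f^*}{g},
$$
where $\delta_\beta$ is the unit mass at $\beta$. Note that $g\le f$. By (1), (2), and Theorem 1, it suffices to show that $L\ge q^{-K}e^{-\kappa q}$. We may assume $L\le1$.

We use the inequality
$$
-\ln u\ge(1-u)+(1-\sqrt u)^2.\tag{12}
$$
Since $\int rf=\int(1-v^2)\,d\nu\le1-\int v^2d\nu$, it gives
$$
L\ge\int v^2d\nu+\frac12\int(f-g)+\frac12\int\bigl(\sqrt{f^*}-\sqrt g\bigr)^2.\tag{13}
$$
All three terms are nonnegative. The last two, with the Cauchy–Schwarz inequality, imply
$$
\int|f-f^*|\le2L+2\sqrt{2L}.
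$$
By the first property in Lemma 4,
$$
\Bigl|\int v_j\,d(\nu-\nu^*)\Bigr|=\Bigl|\int\rho_j\,(f-f^*)\Bigr|\le L+\sqrt{2L}.
$$

The function $v_j$ vanishes at every atom of $\nu^*$ except $y_j$, so $|\int v_j\,d\nu^*|\ge\eta/(q+1)$. Outside $I_j$ we have $|v_j|\le|v|/\delta$, and (13) gives $\int|v|\,d\nu\le\sqrt L$. Therefore
$$
\frac\eta{q+1}\le q^K\eta\,\nu(I_j)+\frac{4\sqrt L}{\delta},\qquad j=0,\dots,q.
$$
If the last term is at least $\eta/(2q+2)$, then $L\ge q^{-K}e^{-\kappa q}$, as required.

Otherwise $\nu(I_j)\ge q^{-K}$ for every $j$. For each $x$, the sum (3) uses at most $q$ entries of the table. It therefore omits all the entries in at least one of the $q+1$ intervals. For $|x|\le1/M$ this gives
$$
f(x)-g(x)\ge q^{-K}\phi(M+1/M)\ge q^{-K}e^{-\kappa q}.
$$
The middle term of (13) again yields $L\ge q^{-K}e^{-\kappa q}$. This completes the proof of Theorem 2.

The first term of (13) indicates one reason why the NSM is too optimistic. For a uniform source at high resolution, all locations of approximation values are equally good, and the ripple of $\nu*\phi$ enters the loss only quadratically. The source (11) penalizes misplaced mass linearly.

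The source (11) depends on $q$, and a fixed source may have a larger exponent. We have not bounded the code length or trellis complexity needed to approach $R_q(D)$. The exact value of $\Gamma(2)$, the case most relevant to the experiments of [1], remains open.

## Appendix

**Proof of Lemma 1.**

Put $\Sigma(x)=\sum_ce^{-\mu(x,c)}$ and $P(c|x)=e^{-\mu(x,c)}/\Sigma(x)$. Let $H_0$ be the conditional entropy of $c$ given $X$ under this channel, and let
$$
k=\lceil n(\ln q-H_0+3\gamma)/\ln q\rceil.
$$
Choose a $k\times n$ matrix $\mathbf G$ and a vector $\boldsymbol a$ uniformly and independently. The $q^k$ words $\boldsymbol u\mathbf G+\boldsymbol a$ are uniform and pairwise independent. Let $\mathcal C$ be the set of these words.

Consider the set
$$
B(\boldsymbol x)=\{\boldsymbol c:\ |\ln P(\boldsymbol c|\boldsymbol x)+nH_0|\le n\gamma\}.
$$
By the law of large numbers, with probability tending to one it has conditional probability at least $1/2$, and hence at least $\frac12e^{n(H_0-\gamma)}$ elements. For such $\boldsymbol x$, the expected number of the $q^k$ words falling in $B(\boldsymbol x)$ is at least $\frac12e^{2n\gamma}$. By Chebyshev's inequality, $\mathcal C$ meets $B(\boldsymbol x)$ with probability tending to one. A word of $B(\boldsymbol x)$ has metric at most
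$$
-\sum_t\ln\Sigma(x_t)+n(H_0+\gamma).
$$
On the exceptional event we bound the metric by $\sum_t\max_c\mu(x_t,c)$. By uniform integrability of sample means, this event contributes $o(n)$ to the expectation.

Finally, the mean of $\sum_{\boldsymbol c\in\mathcal C}\prod_tw(c_t)$ is at most $q^{k-n}\le qe^{-n(H_0-3\gamma)}$. By Jensen's inequality, the ensemble average of the left side of (4) is at most ${\rm E}[-\ln\Sigma(X)]+4\gamma+o(1)$. Since $\gamma$ is arbitrary, the lemma follows. ∎

**An auxiliary function for Lemmas 2 and 4.**

Put $Q(z)=({\rm Im}\,z)^2/2$, so that $|\phi(x-z)|=\phi(x-{\rm Re}\,z)\,e^{Q(z)}$ for real $x$. We construct an analogue of the Chebyshev polynomial adapted to the growth $e^Q$. All sums over $l$ run over positive odd integers, and $s=\tau+i\theta$.

*Step 1: a conformal map.* Put $a_l=\sinh^{-2}lT$ and
$$
Z(s)=\sum_la_l\cosh ls,\qquad|\tau|<2T.
$$
This is a holomorphic function of $\zeta=\cosh s$, with
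$$
\frac{dZ}{d\zeta}=\sum_lla_l\frac{\sinh ls}{\sinh s}.
$$
For $|\tau|\le T$ we have $|\sinh ls/\sinh s|\le\sinh lT/\sinh T$. The terms with $l\ge3$ therefore have total modulus at most
$$
a_1\sum_{l\ge3}le^{-(l-1)T}<0.6\,a_1.
$$
So ${\rm Re}\,dZ/d\zeta>0$ on the filled ellipse $\{\cosh s:0\le{\rm Re}\,s\le T'\}$ for some $T'>T$. The ellipse is convex, so $Z$ is injective on it.

For $0\le\tau\le T'$, let $\Omega_\tau$ be the image of the filled ellipse with parameter $\tau$. In particular $\Omega_0=[-S,S]$. The map $\zeta\mapsto Z$ preserves the imaginary axis, and ${\rm Re}\,Z$ increases with ${\rm Re}\,\zeta$. Hence ${\rm Re}\,Z$ has the sign of $\cos\theta$.

*Step 2: a potential.* Define
$$
\Phi(s)=\sum_l\frac{\sinh l(T-s)}{\sinh lT}=\frac1{2\sinh s}-\sum_l(\coth lT-1)\sinh ls.\tag{14}
$$
The first series converges for $0<\tau<2T$. The second expression continues it meromorphically to $|\tau|<2T$. Its poles are cancelled by zeros of $Z'(s)$. Thus $\Phi Z'$ is holomorphic, even, $\pi i$-periodic, and real on both axes. Averaging the second expression times $Z'$ over $\theta$ gives the mean value
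$$
N=\frac12\sum_lla_l\coth lT=-\frac{S'(T)}4.
$$
By (5),
$$
\kappa=\frac{S^2}N,\qquad NT-\frac S4=\frac{S^2}2.\tag{15}
$$

Let $\Psi(s)=\int_0^s\Phi Z'\,ds$. This function is odd and satisfies $\Psi(s+\pi i)=\Psi(s)+\pi iN$. Its real part vanishes for $\tau=0$ and has mean $N\tau$ over $\theta$. For $z=Z(s)$ with $0\le\tau\le T'$, put
$$
U(z)={\rm Re}\,\Psi(s)-S^2/2.
$$
Then $U$ is even, continuous, harmonic off $\Omega_0$, and equal to $-S^2/2$ on $\Omega_0$.

For $\tau=T$, the first series in (14) gives
$$
\frac{d\Psi}{dz}=\Phi=-i\sum_l\frac{\sin l\theta}{\sinh lT}=-i\,{\rm Im}\,z.
$$
Hence $\nabla U=\nabla Q$ on $\partial\Omega_T$, and $U-Q$ is constant there. The mean of $Q$ over $\theta$ on this curve is $S/4$, so by (15) the constant is zero. The minimum principle now gives ${\rm Re}\,\Psi>0$ for $0<\tau\le T$.

The function $Q-U$ vanishes with its gradient on $\partial\Omega_T$ and has Laplacian 1. Its second normal derivative on that curve is therefore 1. After decreasing $T'$, we have $U<Q$ and ${\rm Re}\,\Psi>0$ for $T<\tau\le T'$.

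We claim that $U\le Q$ on $\Omega_T$ as well. The horizontal derivative of $U$ is
$$
{\rm Re}\,\Phi=\sum_l\cos l\theta\,\frac{\sinh l(T-\tau)}{\sinh lT}.
$$
Insert factors $\varrho^l$ with $0<\varrho<1$. The resulting function is harmonic on the rectangle $|\theta|\le\pi/2$, $0\le\tau\le T$, and vanishes on three sides. On the side $\tau=0$ it equals
$$
\frac{\varrho(1-\varrho^2)\cos\theta}{|1-\varrho^2e^{2i\theta}|^2}\ge0.
$$
Letting $\varrho\to1$ shows that ${\rm Re}\,\Phi\ge0$ in the right half of $\Omega_T\setminus\Omega_0$. From a nonreal point of that half, move horizontally to the right until reaching the boundary. Along the way $U-Q$ is nondecreasing, and it ends at zero. Symmetry and continuity prove the claim.

Define $U^*=U$ on $\Omega_T$ and $U^*=Q$ elsewhere. Then $U^*\le Q$, and $U^*$ is subharmonic in the whole plane. Indeed, it is $C^1$ across $\partial\Omega_T$ with nonnegative Laplacian on both sides, and it attains its minimum at every point of $\Omega_0$.

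*Step 3: the oscillating function.* For a positive integer $k$, put
$$
F_k(z)=\cosh\bigl(k\Psi(s)/N\bigr).
$$
The right side is even and $2\pi i$-periodic in $s$, so $F_k$ is holomorphic inside $\Omega_{T'}$. On $\Omega_0$ we have $F_k=\cos\omega$, where $\omega=k\,{\rm Im}\,\Psi(i\theta)/N$.

Since $\sum_l(\coth lT-1)<0.36$, formula (14) gives
$$
0.14\le|\Phi(i\theta)|\le1/|\sin\theta|.
$$
Thus $\omega$ runs monotonically from $0$ to $k\pi$ as $\theta$ runs from $0$ to $\pi$, and $|d\omega/dz|\ge0.14\,k/N$. Also $|\sin\omega|\le Kk|\sin\theta|$, so $|F_k'|\le Kk^2$ on $\Omega_0$. Because ${\rm Re}\,\Psi>0$ off $\Omega_0$, the function $F_k$ has exactly $k$ zeros in $\Omega_T$. They are simple and lie in the interior of the segment $\Omega_0$.

**Proof of Lemma 2.**

We may take $a=0$. Put $A=\sqrt{2m/N}$, so that $AS=M$ by (15), and let $F(z)=F_{2m}(z/A)$. Then $|F|\le1$ on $I$. On the curve $A\,\partial\Omega_T$,
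$$
|F(z)|\ge\sinh(\kappa m+Q(z))\ge\tfrac14e^{\kappa m+Q(z)}.
$$
Let $z_1,\dots,z_{2m}$ be the zeros of $F$ in $I$. The function $W(y)=F(y)/\prod_j(y-z_j)$ is real and does not vanish on $I$.

Apply the $m$-point Gauss quadrature [16, Ch. 3] to the measure $|W|\sigma$, and divide each weight by the value of $|W|$ at its node. This gives a positive measure $\sigma'$ that agrees with $\sigma$ on all functions $WP$, where $P$ is a polynomial of degree less than $2m$. Gauss nodes are interior to the convex hull of the support, and there is a support point strictly between any two of them. This proves the assertions about the positions of the atoms.

Fix a real $x$ and put $u(z)=\phi(x-z)$. For $y\in I$, the residue theorem gives
$$
u(y)-\sum_j\frac{u(z_j)F(y)}{F'(z_j)(y-z_j)}=\frac1{2\pi i}\oint_{A\partial\Omega_T}\frac{F(y)\,u(z)}{F(z)(z-y)}\,dz.
$$
The sum on the left has the form $WP$ with $\deg P<2m$. On the right, the factor $e^{Q(z)}$ in $|u|$ is cancelled by the lower bound for $|F|$. The ratio of the length of the contour to its distance from $I$ does not depend on $m$. Integrating against $\sigma-\sigma'$, we obtain
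$$
|(\sigma-\sigma')*\phi(x)|\le Ke^{-\kappa m}\bigl(\sigma(I)+\sigma'(I)\bigr)\,\phi\bigl((|x|-KM)_+\bigr).
$$
Integration over $x$ shows that $\sigma'(I)\le2\sigma(I)$ for large $m$. This proves (7). ∎

**Proof of Lemma 4.**

We cut off $F_k$ and correct the result to an entire function. This device is familiar from the theory of planar orthogonal polynomials; see, for example, [17]. It rests on Hörmander's theorem [18, Theorem 4.4.2]: if $\psi$ is subharmonic in $\mathbb C$ and $\int|\alpha|^2e^{-\psi}<\infty$, then $\bar\partial u=\alpha$ has a solution with
$$
\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le K\int|\alpha|^2e^{-\psi}.
$$
The integrals are with respect to area.

Put $k=q+5$ and $A=\sqrt{2k/N}$, so that $AS=M$. Define
$$
F(z)=e^{-\kappa k/2}F_k(z/A),\qquad\psi(z)=A^2U^*(z/A)\le Q(z).
$$
On $A\Omega_{T'}$ we have $|F(z)|^2\le e^{A^2U(z/A)}\le e^{Q(z)}$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to 1 near $\Omega_T$ and compactly supported inside $\Omega_{T'}$. Put $\chi(z)=\chi_0(z/A)$. On the support of $\bar\partial\chi_0$ we have $U^*-U\ge\gamma$ for an absolute constant $\gamma>0$. Hence
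$$
\int|F\,\bar\partial\chi|^2e^{-\psi}\le Ke^{-\gamma A^2}.
$$
Let $u$ be Hörmander's solution of $\bar\partial u=F\,\bar\partial\chi$. Then $V=\chi F-u$ is entire. We need two estimates for it.

First, $\int|V|^2e^{-Q}(1+|z|^2)^{-2}\le K$. Apply the mean value inequality on the unit disc about $z_0$ to the function $V(z)\exp\bigl(i(z-z_0)\,{\rm Im}\,z_0/2\bigr)$. This gives, for every $z_0$,
$$
|V(z_0)|\le K(1+|z_0|)^2e^{Q(z_0)/2}.
$$

Second, $U\le-S^2/2+\gamma/2$ on a fixed neighborhood $O\subset\Omega_T$ of $\Omega_0$. The function $u$ is holomorphic on $AO$, and
$$
\int_{AO}|u|^2\le KA^4e^{-\kappa k-\gamma A^2/2}.
$$
By Cauchy's estimates, there is an absolute $\gamma'>0$ such that on $[-M,M]$
$$
e^{\kappa k/2}V(y)=F_k(y/A)+O(e^{-\gamma'k}),
$$
and the same error bound holds for the first derivatives. Replacing $V(z)$ by $(V(z)+\overline{V(\bar z)})/2$ preserves both estimates and makes $V$ real on the real axis.

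The function $F_k(y/A)$ takes the values $\pm1$ alternately at $k+1$ points of $[-M,M]$. Choose a zero of $V$ between each two consecutive such points. By Step 3, for large $k$,
$$
|V'|\ge e^{-\kappa k/2}\ \text{ at the chosen zeros},\qquad|V'|\le Kk^{3/2}e^{-\kappa k/2}\ \text{ on }[-M,M].
$$
The second inequality shows that each chosen zero is at distance at least $2\delta$ from the alternation points, where $\delta=k^{-2}$.

Let $P$ be the monic quartic vanishing at four of the chosen zeros. Call the remaining ones $y_0,\dots,y_q$, and put
$$
v=k^{-K_0}\,V/P,\qquad\eta=k^{-K_0}(2M)^{-4}e^{-\kappa k/2},
$$
where the absolute constant $K_0$ is fixed below. On each $I_j$ we have $\delta^4\le|P|\le(2M)^4$. The bounds on $V'$ therefore give the second property of the lemma.

For the first property, let $\Theta$ be any of the entire functions $v^2,v_0,\dots,v_q$. The growth estimate for $V$ gives
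$$
|\Theta(z)|\le k^{K-K_0}(1+|z|)^{-3}e^{Q(z)},
$$
with $K$ independent of $K_0$. This is immediate at distance at least 1 from $[-M,M]$, and at the remaining points it follows from the maximum principle. In the Fourier integral $\hat\Theta(\lambda)=\int\Theta(x)e^{-i\lambda x}dx$, move the line of integration to ${\rm Im}\,z=-\lambda$. We obtain
$$
|\hat\Theta(\lambda)|\,e^{\lambda^2/2}\le Kk^{K-K_0}(1+|\lambda|)^{-2}.
$$
For $K_0$ large enough, the inverse Fourier transform of $\hat\Theta(\lambda)e^{\lambda^2/2}$ is a real function bounded by $1/2$. Its convolution with $\phi$ is $\Theta$. ∎

**Proof of Theorem 3.**

For $h>0$, let $g_h(x)=h\sum_j\phi(x-jh)$, where the sum is over the $q$ integers nearest to $x/h$. Let $\ell(h)$ be the mean of $-\ln g_h$ over a period. We first show that
$$
\tfrac12\ln\bigl(2\pi eG^*(q)\bigr)=\inf_{h>0}\ell(h).\tag{16}
$$
The inequality "$\le$" is a form of the random coding bound of [2].

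Let $\mathcal V$ be the volume of the Voronoi region of $h\Lambda(\mathcal C)$, and let $D=G\mathcal V^{2/n}$ be its second moment per dimension. Then
$$
\tfrac12\ln(2\pi eG)=\min_{h>0}\Bigl(\tfrac12\ln2\pi+\frac D2-\frac1n\ln\mathcal V\Bigr).\tag{17}
$$
Apply Lemma 1 with $X$ uniform on $[0,qh)$, $w(c)=1/q$, and $\mu(x,c)=-\ln\max_b\phi(x-h(c+qb))$. For this source, a coset has the same distortion as the underlying linear code. Since $\mathcal V=(qh)^n/|\mathcal C|$, the bracket in (17) can be made at most $\ell(h)+\gamma$.

Conversely, let $\boldsymbol e$ be uniform on the Voronoi region. Since $qh\mathbb Z^n\subset h\Lambda(\mathcal C)\subset h\mathbb Z^n$, each coordinate $e_t$ lies in $[-qh/2,qh/2]$ and is uniform modulo $h$. Condition on $e_t\bmod h$ and apply the log-sum inequality. This shows that the differential entropy of $e_t$ is at most $-{\rm E}\ln\phi(e_t)-\ell(h)$. The sum of these entropies is at least $\ln\mathcal V$. Hence the bracket in (17) is at least $\ell(h)$, which proves (16).

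It remains to estimate $\ell$. Put $\varepsilon_h=\int_{|x|>qh/2}\phi$, and let a bar denote the mean over a period. Then $\overline{g_h}=1-\varepsilon_h$, so
$$
\ell(h)=\varepsilon_h+\overline{g_h-1-\ln g_h}.\tag{18}
$$
Set $h_0^2=4\sqrt2\,\pi/q$ and $E_0=\pi q/\sqrt2$. These satisfy
$$
\frac{q^2h_0^2}8=\frac{4\pi^2}{h_0^2}=E_0.
$$
Poisson summation gives
$$
h\sum_{j\in\mathbb Z}\phi(x-jh)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/h^2}\cos(2\pi jx/h).
$$
For $h=h_0$, the terms omitted from $g_h$ total at most $Ke^{-E_0}$. Hence $|g_{h_0}-1|\le Ke^{-E_0/2}$, and (18) gives $\ell(h_0)\le Ke^{-E_0}$.

For $h\le h_0$, formula (18) gives $\ell(h)\ge\varepsilon_{h_0}\ge K^{-1}q^{-1/2}e^{-E_0}$.

For $h\ge h_0$, the first Fourier coefficient of $g_h$ is at least
$$
e^{-2\pi^2/h^2}-\varepsilon_h\ge\tfrac12e^{-E_0/2}.
$$
It is also at most $\overline{|g_h-1|}$, which by (12), (18), and the Cauchy–Schwarz inequality is at most $2\sqrt{\ell(h)}$. Thus $\ell(h)\ge e^{-E_0}/16$. ∎
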